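\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm d}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\CL}{\mathrm{CL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\centerline{\Large\bf Optimal convergence rates for an Ambrosio--Tortorelli}
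\vskip 3mm
\centerline{\Large\bf approximation scheme for image segmentation}
\vskip 9mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Two-phase piecewise smooth segmentation models are often minimized after replacing the length of the interface by a Ginzburg--Landau energy with a small parameter $\eps$. Fonseca, Kreusser, Sch\"onlieb and Thorpe proved the $\Gamma$-convergence of such a scheme, in which smoothness is measured by Haj\l asz seminorms. They deduced the convergence of minimizers under a density hypothesis on the unknown limit. We make their theorem quantitative and remove this hypothesis. For every continuous double-well potential with at least linear growth, we find the optimal rate at which the minimal energies converge. The estimate holds on every Lipschitz domain in every dimension, uniformly in the smoothing parameter and under Lipschitz perturbations of the energy. For the quartic potential the rate is $\eps$. The main tool is a Lipschitz bound for the optimal approximations which does not depend on the underlying measure.

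\vskip 4mm
\noindent{\bf AMSC:} 49J45, 49Q20, 46E36, 68U10.

\noindent{\bf Keywords:} $\Gamma$-convergence, convergence rates, image segmentation, Haj\l asz--Sobolev spaces.

\section{Introduction}

A segmentation divides an image into regions on which it is well described by simple functions. In the model of Mumford and Shah \cite{MS} these functions are smooth, and the length of the edge set is penalized. Chan and Vese \cite{CV} considered two regions with a constant intensity in each. The version with two smooth intensities $c^{(1)},c^{(2)}$ is due to Vese and Chan \cite{VC} and to Tsai, Yezzi and Willsky \cite{TYW}. For computations it is convenient to follow Ambrosio and Tortorelli \cite{AT} and to describe the interface by a phase field $v$ which varies on a short scale $\eps$. It is then natural to ask how large an error this introduces.

Throughout, $\Omega\subset\R^d$, $d\ge1$, is a bounded open set with Lipschitz boundary, $1<p<\infty$ and $\nu>0$. The image is a Borel function $u_0\colon\Omega\to\R^m$ with $|u_0|\le M$, where $M>0$. We write $P(E)$ for the perimeter of $E$ in $\Omega$. Its diffuse counterpart is
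\[
P_\eps(v):=\frac1{c_W}\int_\Omega\Big(\eps|\nabla v|^2+\frac1\eps W(v)\Big)\di x,\qquad c_W:=2\int_0^1\sqrt{W(t)}\di t,
\]
with $P_\eps(v)=+\infty$ if $v\notin W^{1,2}(\Omega)$.

\begin{assumption}\label{ass:W}
The potential $W\colon\R\to[0,\infty)$ is continuous, its zero set is $\{0,1\}$, and $\liminf_{|t|\to\infty}W(t)/|t|>0$.
\end{assumption}

We study the scheme of Fonseca, Kreusser, Sch\"onlieb and Thorpe \cite{FKST}. For $v\in L^1(\Omega)$, let $\lambda_{|v|}$ be the probability measure with density $|v|/\|v\|_{L^1}$, and let $\lambda_{|v|}=0$ if $v=0$. For $\mu\in(0,\infty]$ put
\[
\D_\mu(c;\lambda):=\int_\Omega|c-u_0|^p\di\lambda+\mu\|c\|_{L^{1,p}(\lambda)}^p,\qquad \D_\mu(c;0):=0.
\]
Here $\|\cdot\|_{L^{1,p}(\lambda)}$ is the Haj\l asz seminorm, recalled in Section~\ref{sec:haj}, and $\infty\cdot0=0$. Thus $\mu=\infty$ forces $c$ to be constant. For $v\in L^1(\Omega)$, $c^{(1)}\in L^p(\lambda_{|v|};\R^m)$ and $c^{(2)}\in L^p(\lambda_{|1-v|};\R^m)$, the energies are
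\begin{align}
\E_{\mu,\eps}(v,c^{(1)},c^{(2)})&:=\D_\mu(c^{(1)};\lambda_{|v|})+\D_\mu(c^{(2)};\lambda_{|1-v|})+\nu P_\eps(v),\label{eq:Eeps}\\
\E_{\mu}(v,c^{(1)},c^{(2)})&:=\D_\mu(c^{(1)};\lambda_{|v|})+\D_\mu(c^{(2)};\lambda_{|1-v|})+\nu P(E)\quad\text{if }v=\chi_E,\label{eq:E}
\end{align}
and $\E_\mu:=+\infty$ if $v$ is not a characteristic function.

The main result of \cite{FKST}, Theorem 1.2 there, is that $\E_{\mu_\eps,\eps}$ $\Gamma$-converges to $\E_\mu$ in a transport metric $d_{\CL^p}$ when $\mu_\eps\to\mu\in(0,\infty]$. (The Lipschitz condition on $\Omega$ enters in \cite[Theorem 4.4]{FKST}.) This gives no rate. Moreover, the convergence of minimizers in \cite[Corollary 1.3]{FKST} is conditional: it assumes $d\ge2$ and a lower density bound for the perimeter of the limiting set.

Finer information is available for the Ginzburg--Landau energy without the terms $\D_\mu$, through the asymptotic developments introduced by Anzellotti and Baldo \cite{AB}. The second-order $\Gamma$-limit under a mass constraint was computed by Dal Maso, Fonseca and Leoni \cite{DFL} and by Leoni and Murray \cite{LM}. Dirichlet conditions are treated in \cite{FKL}. These results need smoothness. For instance, \cite{LM} assumes $d\le7$, a $C^{2,\alpha}$ domain, power-like wells and a condition on the isoperimetric profile. They do not apply to \eqref{eq:Eeps}, whose bulk terms depend nonlocally on $v$ through measures that degenerate as $\eps\to0$.

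\subsection{Contributions}
Let $\delta(t):=\min\{|t|,|1-t|\}$ be the distance to the wells. The rate of convergence is determined by the two quantities
\begin{equation}\label{eq:moduli}
\sigma(\eps):=\int_0^1\Big(\sqrt{W(t)+\eps\delta(t)}-\sqrt{W(t)}\Big)\di t,\qquad
\omega(\eps):=\sup_{t\in\R}\Big(\delta(t)-\frac{W(t)}\eps\Big),
\end{equation}
both of which tend to $0$ with $\eps$. The first measures the effect of a bounded force on the transition layer, and the second its effect on the pure phases.

Convergence of triples is understood as in Definition~\ref{def:conv}. This is $\CL^p$ convergence, adapted so that one phase may be empty. Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:W} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\eps_n\to0$ and $\mu_n\to\mu\in(0,\infty]$, then $\E_{\mu_n,\eps_n}$ $\Gamma$-converges to $\E_\mu$.
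\item For every $L\ge0$ there are $C,\eps_0>0$, depending only on $\Omega,W,p,\nu,M,L$, with the following property. Let $0<\eps\le\eps_0$, let $\mu,\mu'\in(0,\infty]$, and let $G\colon L^1(\Omega)\to\R$ be an $L$-Lipschitz function of $v$. Then the minima below are attained, and
\begin{gather}
-C\big(\sigma(\eps)+\omega(C\eps)\big)\le\min(\E_{\mu,\eps}+G)-\min(\E_\mu+G)\le C\sigma(\eps),\label{eq:rate}\\
\big|\min(\E_{\mu'}+G)-\min(\E_\mu+G)\big|\le C\big|(\mu')^{-\frac1{p-1}}-\mu^{-\frac1{p-1}}\big|.\label{eq:ratemu}
\end{gather}
\item Both $\sigma$ and $\omega$ are needed in \eqref{eq:rate}, for every $W$, $p$, $d$ and $\mu$. More precisely, on $\Omega=(0,1)^d$ there is a two-valued image $u_0$ such that
\begin{align*}
\min\E_{\mu,\eps}-\min\E_\mu&\ge\kappa\,\sigma(\eps)&&\text{if $\nu$ is small enough},\\
\min\E_{\mu,\eps}-\min\E_\mu&\le-\kappa\,\omega(\kappa\eps)&&\text{if $\nu$ is large enough},
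\end{align*}
for all small $\eps$, with $\kappa>0$ independent of $\eps$.
\end{enumerate}
\end{theorem}

Part (i) is the theorem of \cite{FKST} in a form that allows an empty phase; see Remark~\ref{rem:CL}. We include a short proof. Parts (ii) and (iii) are the improvement. For $W(t)=t^2(1-t)^2$ we have $W\ge\delta^2/4$, hence $\sigma(\eps),\omega(\eps)\le\eps$, and
\[
|\min\E_{\mu_\eps,\eps}-\min\E_\mu|\le C\Big(\eps+\big|\mu_\eps^{-\frac1{p-1}}-\mu^{-\frac1{p-1}}\big|\Big).
\]
If $W$ is comparable to $\delta^q$ near the wells, the optimal order in $\eps$ is $\eps$ for $0<q\le2$ and $\eps^{1/(q-1)}$ for $q>2$.

The perturbation $G$ makes \eqref{eq:rate} a statement about the functionals and not only about their minimal values. Indeed, minimize out $c^{(1)},c^{(2)}$ and take $G=L\|\cdot-w\|_{L^1}$. Then \eqref{eq:rate} says that the $L$-Lipschitz envelopes of the two energies are close, uniformly in $w\in L^1(\Omega)$.

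We also obtain the convergence of minimizers with no hypothesis on the limit. The density bound assumed in \cite{FKST} becomes part of the conclusion.

\begin{corollary}[Convergence of minimizers]\label{cor:min}
Let $\mu\in(0,\infty]$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Let $\eps_n\to0$, $\mu_n\to\mu$ and $\E_{\mu_n,\eps_n}(v_n,c_n^{(1)},c_n^{(2)})-\min\E_{\mu_n,\eps_n}\to0$. Then a subsequence converges to a minimizer of $\E_\mu$. For exact minimizers, representatives of $c_n^{(1)}$ and $c_n^{(2)}$ converge uniformly on $\Omega$ along a subsequence.
\item Let $(\chi_E,c^{(1)},c^{(2)})$ minimize $\E_\mu$. Then $c^{(1)},c^{(2)}$ have $10M\mu^{-1/p}$-Lipschitz representatives, and there are $\kappa,r_0>0$ such that $P(E;B_r(x))\ge\kappa r^{d-1}$ for all $x\in\operatorname{supp}|D\chi_E|$ and $r\le r_0$. If $d\ge2$, then inside $\Omega$ this support is a $C^{1,\alpha}$ hypersurface for all $\alpha<1/2$, up to a closed set which is empty for $d\le7$ and has dimension at most $d-8$ otherwise.
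\item Let $\eps$ be small and let $v$ be the phase field of a minimizer of $\E_{\mu,\eps}$. There is a set $E$, equal to $\emptyset$, $\Omega$ or $\{v>t\}$ with $t\in(0,1)$, such that
\[
\|v-\chi_E\|_{L^1}+\Big(\min_{c^{(1)},c^{(2)}}\E_\mu(\chi_E,c^{(1)},c^{(2)})-\min\E_\mu\Big)\le C\big(\sigma(\eps)+\omega(C\eps)\big).
\]
\end{enumerate}
\end{corollary}

There are two main ingredients. The first is Theorem~\ref{th:lip}: for \emph{every} probability measure $\lambda$, the minimizer of $\D_\mu(\cdot;\lambda)$ has an optimal Haj\l asz gradient bounded by $5M\mu^{-1/p}$. No doubling property or Poincar\'e inequality is needed. We prove this by a discrete maximum principle in the style of Bernstein's gradient estimates, starting from the quadratic expansion familiar from the proof of Kirszbraun's theorem \cite{Kir}. It follows that the minimal bulk energy is a Lipschitz function of $\lambda$, uniformly in $\mu$.

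The second is Theorem~\ref{th:parallel}, a first-order estimate for the area of the parallel surfaces of an almost minimal boundary in a Lipschitz domain. Its interior part uses the superharmonicity argument for the distance function of Caffarelli and C\'ordoba \cite{CC}. See \cite{APPS} for estimates of this kind for isoperimetric sets. The additional point here is the control of the region where the interface meets $\partial\Omega$.

Like the main theorem of \cite{FKST}, our results concern the Haj\l asz seminorm. We make no claim about the local variant with $\int|\nabla c|^p|v|\di x$ in its place. We also determine only the order of the error, and not its coefficient.

\subsection{Overview}
Section~\ref{sec:def} collects definitions and known results. The Lipschitz bound is proved in Section~\ref{sec:lip}. Section~\ref{sec:gamma} contains compactness and Theorem~\ref{th:main}(i). In Section~\ref{sec:rate} we prove the rates, the convergence of minimizers and the optimality of the rates. Parallel surfaces are treated in Appendix~\ref{app}.

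\section{Definitions and preliminary results}\label{sec:def}

\subsection{Notation}
We write $\|\cdot\|_1$ for the norm of $L^1(\Omega)$ and $\|\lambda-\lambda'\|$ for the total variation distance of two measures. The Borel probability measures on $\Omega$ form the set $\mathcal P(\Omega)$. Perimeters are always relative to $\Omega$, so that $P(E;A)=|D\chi_E|(A\cap\Omega)$. The letters $C$ and $\kappa$ denote large and small positive constants which may change from line to line.

The function $\sigma$ is increasing and concave with $\sigma(0)=0$, so $\sigma(b\eps)\le b\sigma(\eps)$ for $b\ge1$. The function $\omega$ is nonnegative and nondecreasing. It tends to $0$ at $0$, because $W/\delta$ is bounded away from zero on $\{\delta\ge r\}$ for each $r>0$. From $\delta\le\omega(\eta)+W/\eta$ we get
\begin{equation}\label{eq:deltav}
\int_\Omega\delta(v)\di x\le|\Omega|\,\omega(\eta)+c_W\frac\eps\eta P_\eps(v)\qquad\text{for all }\eta>0.
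\end{equation}

\subsection{Haj\l asz gradients}\label{sec:haj}
Let $\lambda\in\mathcal P(\Omega)$. Following \cite{Haj}, a Borel function $g\ge0$ is a \emph{Haj\l asz gradient} of $c\colon\Omega\to\R^m$ if
\begin{equation}\label{eq:haj}
|c(x)-c(y)|\le|x-y|\,(g(x)+g(y))
\end{equation}
for all $x,y$ outside a $\lambda$-null set. The seminorm $\|c\|_{L^{1,p}(\lambda)}$ is the infimum of $\|g\|_{L^p(\lambda)}$ over all such $g$. Integrating \eqref{eq:haj} in $y$ gives
\begin{equation}\label{eq:poinc}
\|c-\bar c\|_{L^p(\lambda)}\le2\diam(\Omega)\|g\|_{L^p(\lambda)},\qquad\bar c:=\int c\di\lambda .
\end{equation}
We use the Lipschitz truncation of \cite{Haj} in the following form.

\begin{lemma}\label{lem:trunc}
Let $g$ be a Haj\l asz gradient of $c$, and let $k,R>0$. There is a Borel pair $(\tilde c,\tilde g)$ which satisfies \eqref{eq:haj} for all $x,y\in\Omega$ and equals $(c,g)$ $\lambda$-a.e.\ on $\{g\le k,\ |c|\le R\}$, such that $\tilde c$ is $2k$-Lipschitz, $|\tilde c|\le R$ and $0\le\tilde g\le2k$.
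\end{lemma}

\begin{proof}
After removing a null set from $\{g\le k,\ |c|\le R\}$, the map $c$ is $2k$-Lipschitz there. Extend it by Kirszbraun's theorem and project onto the closed ball of radius $R$. Put $\tilde g=g$ on this set and $\tilde g=2k$ elsewhere.
\end{proof}

\subsection{Convergence of triples}
The $\TL^p$ distance of \cite{GS} is defined by
\[
d_{\TL^p}((\lambda,c),(\lambda',c'))^p:=\inf_\pi\int_{\Omega\times\Omega}\big(|x-y|^p+|c(x)-c'(y)|^p\big)\di\pi,
\]
where $\pi$ ranges over the couplings of $\lambda$ and $\lambda'$. By \cite[Proposition 3.12]{GS}, if $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$, then $\int|c(x)-c_n(y)|^p\di\pi_n\to0$ for every sequence of couplings with $\int|x-y|^p\di\pi_n\to0$.

Suppose that $\|\lambda_n-\lambda\|\to0$. Couplings which leave the common part $\lambda\wedge\lambda_n$ in place then give two facts.
\begin{enumerate}[label=(T\arabic*)]
\item If $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$, then $\int|c_n-c|^p\di(\lambda\wedge\lambda_n)\to0$.
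\item If $c_n\to c$ uniformly and $c$ is bounded, then $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$.
\end{enumerate}
We also note the elementary estimate
\begin{equation}\label{eq:tv}
\|\lambda_{|v|}-\lambda_{|w|}\|\le\frac{2\|v-w\|_1}{\|v\|_1}\qquad\text{for }v,w\in L^1(\Omega),\ v\ne0.
\end{equation}

\begin{definition}\label{def:conv}
We say that $(v_n,c_n^{(1)},c_n^{(2)})\to(v,c^{(1)},c^{(2)})$ if
\begin{itemize}
\item $v_n\to v$ in $L^1(\Omega)$;
\item $(\lambda_{|v_n|},c_n^{(1)})\to(\lambda_{|v|},c^{(1)})$ in $\TL^p$, unless $v\equiv0$;
\item $(\lambda_{|1-v_n|},c_n^{(2)})\to(\lambda_{|1-v|},c^{(2)})$ in $\TL^p$, unless $v\equiv1$.
\end{itemize}
\end{definition}

\subsection{The perimeter and its approximation}
\begin{theorem}[\cite{Mod,Ste,FT}]\label{th:MM}
Let $\eps_n\to0$. In $L^1(\Omega)$, the functionals $P_{\eps_n}$ $\Gamma$-converge to the functional equal to $P(E)$ at $\chi_E$ and to $+\infty$ elsewhere. Every sequence with $\sup_nP_{\eps_n}(v_n)<\infty$ is relatively compact in $L^1(\Omega)$.
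\end{theorem}

\begin{remark}\label{rem:CL}
The distance $d_{\CL^p}$ of \cite{FKST} is the sum of the two $\TL^p$ distances in Definition~\ref{def:conv}. Suppose that neither $|v|$ nor $|1-v|$ is a.e.\ constant, and that a sequence of bounded energy converges to $(v,c^{(1)},c^{(2)})$ in $d_{\CL^p}$. By Theorem~\ref{th:MM}, every subsequence of $v_n$ has an $L^1$ cluster point $\chi_E$. If $|E|=0$, then \eqref{eq:tv} shows that $|1-v|$ is constant, which is excluded. The case $|E|=|\Omega|$ is excluded in the same way. Hence $\lambda_{|v|}=\lambda_{\chi_E}$ and $\lambda_{|1-v|}=\lambda_{1-\chi_E}$, which forces $v=\chi_E$. So Theorem~\ref{th:main}(i) gives $\Gamma$-convergence in $d_{\CL^p}$ at all such points.

At the remaining points $d_{\CL^p}$ alone is not adequate. For example, positive constants $v_n\to0$ with $W(v_n)\le\eps_n$ have bounded diffuse perimeter and induce the same measures as $v\equiv1/2$, where $\E_\mu=+\infty$.
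\end{remark}

We use the relative isoperimetric inequality in the form
\begin{equation}\label{eq:iso}
P(F)\ge\kappa|F|^{1-1/d}\qquad\text{for }F\subset\Omega\text{ with }0<|F|\le\kappa,
\end{equation}
where $\kappa=\kappa(\Omega)$. A set $E\subset\Omega$ is called a \emph{$\Lambda$-minimizer} if
\begin{equation}\label{eq:Lmin}
P(E)\le P(F)+\Lambda|E\triangle F|\qquad\text{for all Borel sets }F\subset\Omega .
\end{equation}
Taking $F=\emptyset$ shows that $P(E)\le\Lambda|\Omega|$. For $d\ge2$, the boundary of a $\Lambda$-minimizer has the interior regularity described in the last sentence of Corollary~\ref{cor:min}(ii); see \cite[Theorems 21.8 and 28.1]{Mag}.

\section{Lipschitz bounds for the optimal approximations}\label{sec:lip}

\begin{theorem}\label{th:lip}
Let $\lambda\in\mathcal P(\Omega)$ and $0<\mu<\infty$. Among all pairs $(c,g)$ in which $g$ is a Haj\l asz gradient of $c$, the functional
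\[
J(c,g):=\int_\Omega\big(|c-u_0|^p+\mu g^p\big)\di\lambda
\]
has a unique minimizer. It satisfies $|c|\le M$ and $g\le5M\mu^{-1/p}$ $\lambda$-a.e.
\end{theorem}

We first treat atomic measures.

\begin{lemma}\label{lem:disc}
Theorem~\ref{th:lip} holds if $\lambda$ has finite support.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_N$ be the atoms. The problem is finite-dimensional, coercive and strictly convex, so it has a unique minimizer $(c_i,g_i)_{i\le N}$. Projecting the $c_i$ onto the closed ball of radius $M$ preserves the constraints and does not increase $J$. Hence $|c_i|\le M$.

\emph{Step 1: optimality conditions.} Fix an index $k$ with $t:=g_k>0$, and write
\[
y_j:=x_j-x_k,\qquad z_j:=c_j-c_k,\qquad a_j:=g_j+t,\qquad e_j:=g_j-t .
\]
We vary only $(c_k,g_k)$, subject to the constraints $|z_j|\le a_j|y_j|$. All sums below run over the active indices, that is, those $j\ne k$ with $|z_j|=a_j|y_j|$. For these $z_j\ne0$, so the active constraints are smooth. They all become strict when $g_k$ increases. The Karush--Kuhn--Tucker theorem therefore gives multipliers $w_j\ge0$ with
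\begin{equation}\label{eq:kkt}
f:=|c_k-u_0(x_k)|^{p-2}(c_k-u_0(x_k))=\sum_jw_jz_j,\qquad A:=\mu t^{p-1}=\sum_jw_ja_j|y_j|^2 .
\end{equation}
Note that $|f|\le(2M)^{p-1}$. Put $X:=At=\mu t^p$. Since $a_j\ge t$,
\begin{equation}\label{eq:sub1}
\sum_jw_j\big(|c_j|^2-|c_k|^2\big)=\sum_jw_ja_j^2|y_j|^2+2c_k\cdot f\ge X-2M|f| .
\end{equation}

\emph{Step 2: $g^4$ is almost a subsolution.} We claim that
\begin{equation}\label{eq:sub2}
\sum_jw_j\big(g_j^4-t^4\big)\ge-\frac{2t^4|f|^2}{X}.
\end{equation}
Let $s_{ij}:=g_i+g_j$. The constraints between pairs of active indices read $|z_i-z_j|\le s_{ij}|y_i-y_j|$. Squaring them gives
\[
2z_i\cdot z_j\ge(a_i^2-s_{ij}^2)|y_i|^2+(a_j^2-s_{ij}^2)|y_j|^2+2s_{ij}^2\,y_i\cdot y_j .
\]
Multiply by $w_iw_j/2$ and sum, to obtain
\begin{equation}\label{eq:expand}
|f|^2\ge\sum_{i,j}w_iw_j(a_i^2-s_{ij}^2)|y_i|^2+\sum_{i,j}w_iw_js_{ij}^2\,y_i\cdot y_j .
\end{equation}
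Since $s_{ij}=a_i+e_j$ and $a_i\ge t$, we have $a_i^2-s_{ij}^2\ge-a_i(2e_j+e_j^2/t)$. By \eqref{eq:kkt}, the first sum in \eqref{eq:expand} is thus at least $-A\sum_jw_j(2e_j+e_j^2/t)$.

For the second sum we use the identity $2ts_{ij}=a_ia_j-e_ie_j$ and the Cauchy--Schwarz inequality:
\begin{align*}
4t^2\sum_{i,j}w_iw_js_{ij}^2\,y_i\cdot y_j
&=\Big|\sum_jw_ja_j^2y_j\Big|^2-2\Big|\sum_jw_ja_je_jy_j\Big|^2+\Big|\sum_jw_je_j^2y_j\Big|^2\\
&\ge-2A\sum_jw_ja_je_j^2 .
\end{align*}
With $r_j:=g_j/t\ge0$, we conclude that
\[
|f|^2\ge-A\sum_jw_j\Big(2e_j+\frac{e_j^2}t+\frac{a_je_j^2}{2t^2}\Big)=-\frac X2\sum_jw_j(r_j-1)(r_j+1)^2 .
\]
This proves \eqref{eq:sub2}, because $r^4-1-(r-1)(r+1)^2=r(r+1)(r-1)^2\ge0$ for $r\ge0$.

\emph{Step 3: the maximum principle.} Let $g_*:=\max_ig_i$, which we may assume to be positive. Choose $k$ to maximize
\[
g_k^4+\frac{g_*^4}{4M^2}|c_k|^2 .
\]
Then $t=g_k$ satisfies $\frac34g_*^4\le t^4\le g_*^4$. Maximality, \eqref{eq:sub1} and \eqref{eq:sub2} give
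\[
0\ge-\frac{2g_*^4|f|^2}X+\frac{g_*^4}{4M^2}\big(X-2M|f|\big).
\]
Equivalently, $(X-4M|f|)(X+2M|f|)\le0$. So $\mu t^p\le4M|f|\le2(2M)^p$, whence $t\le4M\mu^{-1/p}$. Finally, $g_*\le(4/3)^{1/4}t\le5M\mu^{-1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $T:=5M\mu^{-1/p}$ and let $(c_n,g_n)$ be a minimizing sequence. For each $n$, divide $\Omega$ into finitely many Borel sets $Q_i$ of diameter at most $1/n$, on each of which $u_0$ oscillates by at most $1/n$. Discard those with $\lambda(Q_i)=0$. Choose $x_i\in Q_i$ outside the exceptional set of $(c_n,g_n)$, such that the integrand of $J(c_n,g_n)$ at $x_i$ does not exceed its $\lambda$-mean over $Q_i$.

For the measure with mass $\lambda(Q_i)$ at $x_i$, the minimal energy is then at most $J(c_n,g_n)$. Extend the minimizer from Lemma~\ref{lem:disc} to a pair $(\hat c_n,\hat g_n)$ which is constant on each $Q_i$. This pair satisfies $|\hat c_n|\le M$, $0\le\hat g_n\le T$, and
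\begin{gather*}
J(\hat c_n,\hat g_n)\le J(c_n,g_n)+p(2M)^{p-1}/n,\\
|\hat c_n(x)-\hat c_n(y)|\le|x-y|\big(\hat g_n(x)+\hat g_n(y)\big)+4T/n
\end{gather*}
for $x,y$ outside a null set.

A subsequence converges weakly in $L^p(\lambda)$ to some $(c,g)$ with $|c|\le M$ and $0\le g\le T$. By Mazur's lemma, convex combinations of its tails converge a.e., so $(c,g)$ satisfies \eqref{eq:haj}. By weak lower semicontinuity it is a minimizer. Uniqueness follows from strict convexity.
\end{proof}

For $\lambda\in\mathcal P(\Omega)\cup\{0\}$ and $\mu\in(0,\infty]$ define
\[
\Phi_\mu(\lambda):=\min_c\D_\mu(c;\lambda)\in[0,M^p],\qquad H:=(2^p+10^p)M^p .
\]
By Theorem~\ref{th:lip} and Lemma~\ref{lem:trunc}, the minimizer $c$ is unique and has a $10M\mu^{-1/p}$-Lipschitz representative bounded by $M$. For $\mu=\infty$ this is elementary.

\begin{corollary}\label{cor:Phi}
For $\lambda,\lambda'\in\mathcal P(\Omega)\cup\{0\}$ and $\mu,\mu'\in(0,\infty]$,
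\begin{align}
|\Phi_\mu(\lambda)-\Phi_\mu(\lambda')|&\le H\|\lambda-\lambda'\|,\label{eq:Philip}\\
|\Phi_{\mu'}(\lambda)-\Phi_\mu(\lambda)|&\le C\big|(\mu')^{-\frac1{p-1}}-\mu^{-\frac1{p-1}}\big|,\label{eq:Phimu}
\end{align}
where $C$ depends only on $p$, $M$ and $\diam\Omega$.
\end{corollary}

\begin{proof}
Both estimates are clear if one of the measures in them is zero. Otherwise, apply Lemma~\ref{lem:trunc} with $k=5M\mu^{-1/p}$ and $R=M$ to the minimizer for $\lambda$, and put $h:=|\tilde c-u_0|^p+\mu\tilde g^p$. If $\mu=\infty$, take the optimal constant and $\tilde g=0$. The pair $(\tilde c,\tilde g)$ is admissible for every measure, so
\begin{equation}\label{eq:h}
0\le h\le H,\qquad\Phi_\mu(\lambda)=\int h\di\lambda,\qquad\Phi_\mu(\lambda')\le\int h\di\lambda'\quad\text{for all }\lambda'.
\end{equation}
By symmetry this gives \eqref{eq:Philip}.

Let $\mu<\infty$ and let $(c,g)$ be the minimizer. Comparing it with $(\bar c,0)$ and using \eqref{eq:poinc}, we find
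\[
\mu\|g\|_{L^p(\lambda)}^p\le\int\big(|\bar c-u_0|^p-|c-u_0|^p\big)\di\lambda\le C\|g\|_{L^p(\lambda)} .
\]
Thus $\|g\|_{L^p(\lambda)}\le C\mu^{-1/(p-1)}$ and $0\le\Phi_\infty(\lambda)-\Phi_\mu(\lambda)\le C\mu^{-1/(p-1)}$. For $\mu<\mu'<\infty$, testing with $(c,g)$ gives
\[
0\le\Phi_{\mu'}(\lambda)-\Phi_\mu(\lambda)\le C(\mu'-\mu)\mu^{-\frac p{p-1}}.
\]
Hence $\mu\mapsto\Phi_\mu(\lambda)$ is locally Lipschitz, has derivative at most $C\mu^{-p/(p-1)}$, and is continuous at $\infty$. Integration yields \eqref{eq:Phimu}.
\end{proof}

\section{\texorpdfstring{$\Gamma$}{Gamma}-convergence for piecewise smooth approximations}\label{sec:gamma}

In this section $\eps_n\to0$ and $\mu_n\to\mu\in(0,\infty]$. The two phases are handled in the same way, so we argue for the first one. We write $c_n=c_n^{(1)}$, $\lambda_n=\lambda_{|v_n|}$ and $\lambda=\lambda_{|v|}$.

The following result removes the density hypothesis from \cite[Theorem 4.1]{FKST}. For compact embeddings of Haj\l asz spaces with respect to one fixed measure, see \cite{AGS} and the references there.

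\begin{theorem}[Compactness]\label{th:comp}
If $\sup_n\E_{\mu_n,\eps_n}(v_n,c_n^{(1)},c_n^{(2)})<\infty$ and $|c_n^{(1)}|,|c_n^{(2)}|\le R$, then a subsequence converges in the sense of Definition~\ref{def:conv}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:MM} we may assume that $v_n\to v=\chi_E$. Suppose that $|E|>0$, so that $\|\lambda_n-\lambda\|\to0$. Choose Haj\l asz gradients $g_n$ of $c_n$ with $\|g_n\|_{L^p(\lambda_n)}\le C$. Lemma~\ref{lem:trunc} and Chebyshev's inequality give $2k$-Lipschitz maps $c_{n,k}$, bounded by $R$, with $\|c_n-c_{n,k}\|_{L^p(\lambda_n)}\le C/k$.

Along a diagonal subsequence, $c_{n,k}\to c^k$ uniformly for every $k\in\mathbb N$. Then $\|c^k-c^l\|_{L^p(\lambda)}\le C/k+C/l$, so $c^k\to c$ in $L^p(\lambda)$ for some $c$. By (T2) and the triangle inequality, $(\lambda_n,c_n)\to(\lambda,c)$ in $\TL^p$.
\end{proof}

\begin{theorem}[Liminf inequality]\label{th:liminf}
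If $(v_n,c_n^{(1)},c_n^{(2)})\to(v,c^{(1)},c^{(2)})$, then
\[
\E_\mu(v,c^{(1)},c^{(2)})\le\liminf_{n\to\infty}\E_{\mu_n,\eps_n}(v_n,c_n^{(1)},c_n^{(2)}).
\]
\end{theorem}

\begin{proof}
We may assume that the energies converge to a finite limit. By Theorem~\ref{th:MM}, $v=\chi_E$ and $P(E)\le\liminf P_{\eps_n}(v_n)$. If $|E|=0$, the first bulk term of the limit vanishes. Otherwise, let $\rho_n$ and $\rho$ be the densities of $\lambda_n$ and $\lambda$. By (T1), along a subsequence $\rho_n\to\rho$ and $c_n\to c$ a.e.\ in $E$. Fatou's lemma then handles the fidelity term.

Choose Haj\l asz gradients with $\|g_n\|_{L^p(\lambda_n)}\le\|c_n\|_{L^{1,p}(\lambda_n)}+1/n$, and put $\gamma_n:=g_n(\rho_n/\rho)^{1/p}$ on $E$. Then $\|\gamma_n\|_{L^p(\lambda)}\le\|g_n\|_{L^p(\lambda_n)}$, so a subsequence converges weakly in $L^p(\lambda)$ to some $g$. Convex combinations of its tails converge to $g$ a.e. Therefore, for distinct $x,y\in E$ outside a null set,
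\[
\frac{|c(x)-c(y)|}{|x-y|}\le\liminf_{n\to\infty}\big(\gamma_n(x)+\gamma_n(y)\big)\le g(x)+g(y).
\]
Thus $\|c\|_{L^{1,p}(\lambda)}\le\liminf\|c_n\|_{L^{1,p}(\lambda_n)}$. If $\mu=\infty$, the right-hand side is zero. In both cases the claim follows.
\end{proof}

\begin{theorem}[Limsup inequality]\label{th:limsup}
Every triple $(v,c^{(1)},c^{(2)})$ is the limit of a sequence with
\[
\limsup_{n\to\infty}\E_{\mu_n,\eps_n}(v_n,c_n^{(1)},c_n^{(2)})\le\E_\mu(v,c^{(1)},c^{(2)}).
\]
\end{theorem}

\begin{proof}
We may assume that the right-hand side is finite, so that $v=\chi_E$. If $v$ is constant, take $v_n=v$. Otherwise, take a recovery sequence from Theorem~\ref{th:MM}. Suppose that $|E|>0$. If $\mu=\infty$, then $c$ is constant $\lambda$-a.e., and we let $c_n$ be this constant.

If $\mu<\infty$, let $g\in L^p(\lambda)$ be a Haj\l asz gradient of $c$, and let $(c^k,g^k)$ be given by Lemma~\ref{lem:trunc} with $R=k$. Since $k^p\lambda(\{g+|c|>k\})\to0$, we have $(c^k,g^k)\to(c,g)$ in $L^p(\lambda)$. For fixed $k$, (T2) gives $(\lambda_n,c^k)\to(\lambda,c^k)$, and
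\[
\D_{\mu_n}(c^k;\lambda_n)\le\int\big(|c^k-u_0|^p+\mu_n(g^k)^p\big)\di\lambda_n\longrightarrow J(c^k,g^k),
\]
because the integrands are bounded. We conclude by a diagonal argument over $k$ and over a minimizing sequence of gradients $g$.
\end{proof}

Theorems~\ref{th:liminf} and~\ref{th:limsup} prove Theorem~\ref{th:main}(i).

\section{Convergence rates}\label{sec:rate}

Until Section~\ref{sec:opt}, constants and smallness conditions on $\eps$ depend only on $\Omega,W,p,\nu,M,L$. Minimizing over $c^{(1)}$ and $c^{(2)}$ replaces the bulk terms of \eqref{eq:Eeps} and \eqref{eq:E} by
\[
\RR(v):=\Phi_\mu(\lambda_{|v|})+\Phi_\mu(\lambda_{|1-v|}).
\]
Put $L_1:=L+2H/|\Omega|$. By \eqref{eq:iso} we can fix $\theta\in(0,|\Omega|/2)$ such that
\begin{equation}\label{eq:theta}
\nu P(F)>L_1|F|\qquad\text{whenever }0<|F|<\theta .
\end{equation}
Set $\Lambda:=(L+4H/\theta)/\nu$, so that $L_1\le\nu\Lambda$. From \eqref{eq:tv}, \eqref{eq:Philip} and $\Phi_\mu\ge0$ we obtain, for all $w\in L^1(\Omega)$,
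\begin{align}
|\RR(w)-\RR(\chi_E)|&\le\frac{4H}\theta\|w-\chi_E\|_1&&\text{if }\theta\le|E|\le|\Omega|-\theta,\label{eq:R1}\\
\RR(\chi_E)&\le\RR(w)+\frac{2H}{|\Omega|}\|w-\chi_E\|_1&&\text{if }E\in\{\emptyset,\Omega\}.\label{eq:R2}
\end{align}
Moreover, $\RR$ is continuous on $L^1(\Omega)\setminus\{0,1\}$. By \eqref{eq:R2} it is lower semicontinuous on all of $L^1(\Omega)$.

\subsection{Lower and upper bounds}

\begin{theorem}[Quantitative liminf inequality]\label{th:qinf}
Let $\eps$ be small and $P_\eps(v)<\infty$. There is a set $E$, equal to $\emptyset$, $\Omega$ or $\{v>t\}$ with $t\in(0,1)$, such that
\[
\RR(\chi_E)+\nu P(E)+L\|v-\chi_E\|_1\le\RR(v)+\nu P_\eps(v)+C(1+P_\eps(v))\big(\sigma(\eps)+\omega(C\eps)\big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: choice of a level set.} Let $k_0:=2\max_{[0,1]}\sqrt W$, $b:=\max\{1,2k_0\Lambda\}$ and $\eta:=b\eps$. Define
\[
k:=2\sqrt{(W-\eta\delta)_+},\qquad c_\eta:=\int_0^1k(t)\di t .
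\]
Distinguishing the cases $W\ge\eta\delta$ and $W<\eta\delta$, we see that on $(0,1)$
\[
\sqrt W-\sqrt{(W-\eta\delta)_+}\le\frac{\eta\delta}{\max\{\sqrt W,\sqrt{\eta\delta}\}}\le(1+\sqrt2)\big(\sqrt{W+\eta\delta}-\sqrt W\big).
\]
Hence $c_\eta\ge c_W-5b\sigma(\eps)$.

The definition of $\omega$ gives $W/\eps\ge(W-\eta\delta)_+/\eps+b\delta-b\omega(\eta)$. With $E_t:=\{v>t\}$, Young's inequality and the coarea formula yield
\[
c_WP_\eps(v)+b|\Omega|\omega(\eta)\ge\int_0^1k(t)P(E_t)\di t+b\int_\Omega\delta(v)\di x .
\]
For every $s\in\R$ we have $\int_0^1|s-\chi_{\{s>t\}}|\di t\le2\delta(s)$. Since $k\le k_0$ on $[0,1]$, the right-hand side above is at least
\[
\int_0^1k(t)\big(P(E_t)+\Lambda\|v-\chi_{E_t}\|_1\big)\di t .
\]
Dividing by $c_\eta$, we find $t\in(0,1)$ such that $F:=E_t$ satisfies
\begin{equation}\label{eq:round}
P(F)+\Lambda\|v-\chi_F\|_1\le P_\eps(v)+C(1+P_\eps(v))\big(\sigma(\eps)+\omega(b\eps)\big).
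\end{equation}

\emph{Step 2: the bulk terms.} By \eqref{eq:round}, it suffices to find $E\in\{F,\emptyset,\Omega\}$ with
\[
\RR(\chi_E)+\nu P(E)+L\|v-\chi_E\|_1\le\RR(v)+\nu P(F)+\nu\Lambda\|v-\chi_F\|_1 .
\]
If $\theta\le|F|\le|\Omega|-\theta$, take $E=F$ and use \eqref{eq:R1}. If $|F|<\theta$, take $E=\emptyset$. Then \eqref{eq:R2} and \eqref{eq:theta} give
\[
\RR(0)+L\|v\|_1\le\RR(v)+L_1\|v-\chi_F\|_1+L_1|F|\le\RR(v)+\nu\Lambda\|v-\chi_F\|_1+\nu P(F).
\]
If $|\Omega\setminus F|<\theta$, the same argument works with $E=\Omega$.
\end{proof}

\begin{theorem}[Quantitative limsup inequality]\label{th:qsup}
Let $E$ be a $\Lambda$-minimizer and $0<\eps\le1$. There is $v\in W^{1,2}(\Omega)$ with
\[
P_\eps(v)\le P(E)+C\sigma(\eps),\qquad\|v-\chi_E\|_1\le C\sigma(\eps).
\]
\end{theorem}

\begin{proof}
If $P(E)=0$, take $v=\chi_E$. Otherwise, let $z$ be the signed distance function of Theorem~\ref{th:parallel}, which is positive in $E$. That theorem gives
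\begin{equation}\label{eq:area}
\HH(\{z=s\})\le P(E)+C|s|\qquad\text{for a.e. }s\in\R .
\end{equation}
Put $W_\eps:=W+\eps\delta$. Let $q$ be the inverse of $[0,1]\ni t\mapsto\int_{1/2}^t\eps W_\eps^{-1/2}$, extended by $0$ on the left and by $1$ on the right. Then $\eps q'=\sqrt{W_\eps(q)}$ and $q(0)=1/2$. Also $q(s)\in\{0,1\}$ for $|s|\ge C\sqrt\eps$, since $W_\eps\ge\eps\delta$.

The energy density of $q$ satisfies
\[
\eps(q')^2+\frac{W(q)}\eps\le e:=2\sqrt{W_\eps(q)}\,q',\qquad\int_\R e\di s=c_W+2\sigma(\eps).
\]
An integration by parts and a change of variables give
\[
\int_\R|s|\,q'\di s=\int_\R\delta(q)\di s=\int_0^1\frac{\eps\delta}{\sqrt{W_\eps}}\di t\le2\sigma(\eps).
\]
As $e\le Cq'$, this also shows that $\int|s|\,e\di s\le C\sigma(\eps)$.

Let $v:=q(z)$, so that $|v-\chi_E|=\delta(q(z))$ a.e. Since $|\nabla z|=1$ a.e., the coarea formula and \eqref{eq:area} give
\[
c_WP_\eps(v)\le\int_\R(P(E)+C|s|)\,e\di s,\qquad\|v-\chi_E\|_1\le C\int_\R\delta(q)\di s .
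\]
Both claims follow, because $P(E)\le\Lambda|\Omega|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
By compactness in $BV$ and lower semicontinuity, the functional $F\mapsto\RR(\chi_F)+G(\chi_F)+\nu P(F)$ has a minimizer. Let $E$ be any minimizer. By \eqref{eq:R2} and \eqref{eq:theta}, neither $E$ nor its complement has measure in $(0,\theta)$, since otherwise $\emptyset$ or $\Omega$ would have strictly smaller energy.

If $|E|\in\{0,|\Omega|\}$, the function $v=\chi_E$ gives the upper bound in \eqref{eq:rate}. Otherwise \eqref{eq:R1} applies, and it shows that $E$ is a $\Lambda$-minimizer. The function $v$ of Theorem~\ref{th:qsup} then gives the upper bound, by \eqref{eq:R1} again.

Next, suppose that $\RR(v)+G(v)+\nu P_\eps(v)\le\RR(0)+G(0)$. Then $\nu P_\eps(v)\le M^p+L\|v\|_1$. On the other hand, \eqref{eq:deltav} with a fixed small $\eta$ gives $\|v\|_1\le C+C\eps P_\eps(v)$. For small $\eps$ it follows that
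\begin{equation}\label{eq:apriori}
P_\eps(v)+\|v\|_1\le C .
\end{equation}
For fixed $\eps$ this sublevel set is therefore bounded in $W^{1,2}(\Omega)$, and the direct method gives a minimizer $v$. Apply Theorem~\ref{th:qinf} to it. Together with \eqref{eq:apriori} and $G(\chi_E)\le G(v)+L\|v-\chi_E\|_1$, this yields the lower bound in \eqref{eq:rate}. Finally, \eqref{eq:ratemu} follows from \eqref{eq:Phimu}.
\end{proof}

\subsection{Convergence of minimizers}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
(i) Let $\hat c_n^{(i)}$ be the Lipschitz minimizers of the two bulk terms for the given $v_n$, with $\hat c_n^{(i)}=0$ for an empty phase. They are bounded by $M$ and equi-Lipschitz. By Theorem~\ref{th:MM}, the Arzel\`a--Ascoli theorem and (T2), a subsequence of $(v_n,\hat c_n^{(1)},\hat c_n^{(2)})$ converges, with uniform convergence of the last two entries. The limit minimizes $\E_\mu$, by Theorem~\ref{th:liminf} and Theorem~\ref{th:main}(ii). For exact minimizers, $c_n^{(i)}=\hat c_n^{(i)}$ a.e.\ with respect to the corresponding measure.

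In general, drop the superscript and note that $\beta_n:=\D_{\mu_n}(c_n;\lambda_n)-\Phi_{\mu_n}(\lambda_n)\to0$. Comparing $\hat c_n$ with $(c_n+\hat c_n)/2$ and using the convexity of the seminorm term, we get
\[
\int\Big(\tfrac12|c_n-u_0|^p+\tfrac12|\hat c_n-u_0|^p-\big|\tfrac12(c_n+\hat c_n)-u_0\big|^p\Big)\di\lambda_n\le\frac{\beta_n}2 .
\]
The $p$-th power of the $L^p$ norm is uniformly convex on bounded sets, with a modulus that does not depend on the measure. Hence $\|c_n-\hat c_n\|_{L^p(\lambda_n)}\to0$, and the original subsequence has the same limit.

(ii) The Lipschitz bound was shown in Section~\ref{sec:lip}. We saw in the proof of Theorem~\ref{th:main}(ii) that $E$ is a $\Lambda$-minimizer. This gives the regularity of its boundary, and the density bound is \eqref{eq:dens} below.

(iii) Apply Theorem~\ref{th:qinf} with $L=1$, and use \eqref{eq:apriori} and the upper bound in \eqref{eq:rate}.
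\end{proof}

\subsection{Optimality}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Let
\[
\kappa_0:=\min\{4^{-p},\mu(4\sqrt d)^{-p}\},\qquad a:=\kappa_0/4,\qquad E_0:=\{x\in\Omega:x_1<a\},
\]
and let $u_0$ be a fixed unit vector on $E_0$ and $0$ elsewhere. Suppose that \eqref{eq:haj} holds at $x\in E_0$ and $y\notin E_0$. Then
\[
1\le|c-u_0|(x)+|c-u_0|(y)+\sqrt d\,(g(x)+g(y)),
\]
so one of these four terms is at least $1/4$. Thus $h=|c-u_0|^p+\mu g^p$ satisfies
\begin{equation}\label{eq:hxy}
h(x)+h(y)\ge\kappa_0 .
\end{equation}
In particular, $\Phi_\mu(\lambda)\ge\kappa_0\min\{\lambda(E_0),\lambda(\Omega\setminus E_0)\}$ for every $\lambda$.

\emph{Small $\nu$.} Testing with $E_0$ gives $\min\E_\mu\le\nu$. Let $v$ minimize $\RR+\nu P_\eps$. We may assume that the minimum is at most $2\nu$, as otherwise there is nothing to prove. By \eqref{eq:deltav}, $\|v\|_1\le2$ and $\|1-v\|_1\le2$ for small $\eps$. So there are $F',F\in\{E_0,\Omega\setminus E_0\}$ with
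\[
\RR(v)\ge\frac{\kappa_0}2\Big(\int_{F'}|v|\di x+\int_F|1-v|\di x\Big).
\]
If $F'=F$, the right-hand side is at least $\kappa_0a/2$, which is impossible for $\nu<\kappa_0a/4$. Hence $\RR(v)\ge\frac{\kappa_0}2\|v-\chi_F\|_1$.

Let $w$ be the restriction of $v$ to a generic line parallel to the $x_1$-axis, and let $\ell$ be the $L^1$ norm of $w-\chi_F$ on that line. Then $\int\delta(w)\le\ell$. There is a point where $|w|\le\ell/a$ and a point where $|1-w|\le\ell/a$. Therefore, with $W_\eps=W+\eps\delta$,
\[
\ell+\int_0^1\Big(\eps(w')^2+\frac{W(w)}\eps\Big)\ge2\int_0^1\sqrt{W_\eps(w)}\,|w'|\ge c_W+2\sigma(\eps)-C\ell .
\]
Integrating over the lines gives $P_\eps(v)+C_1\|v-\chi_F\|_1\ge1+2\sigma(\eps)/c_W$, with $C_1$ independent of $\nu$ and $\eps$. If also $\nu\le\kappa_0/(2C_1)$, we conclude that $\min\E_{\mu,\eps}\ge\nu+2\nu\sigma(\eps)/c_W$.

\emph{Large $\nu$.} By \eqref{eq:R2} and the relative isoperimetric inequality in the cube, $\min\E_\mu=\RR(1)$ for large $\nu$. Let $h$ be the function in \eqref{eq:h} for the Lebesgue measure on $\Omega$, so that $\RR(1)=\bar h:=\int_\Omega h\di x$. Testing with $c=0$ gives $\bar h\le a$. By \eqref{eq:hxy}, $h$ is then not a.e.\ constant. So there are $\beta>0$ and balls $Z_+,Z_-\Subset\Omega$, on each of which $u_0$ is constant, with $\pm\int_{Z_\pm}(h-\bar h)\di x\ge\beta$.

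Let $\gamma,\kappa>0$ be small constants, to be fixed below. If $\omega(\kappa\eps)=0$, the competitor $v\equiv1$ proves the claim. Otherwise choose $t$ with $\delta(t)-W(t)/(\kappa\eps)\ge\omega(\kappa\eps)/2$. Then $W(t)\le\kappa\eps\delta(t)$, so $\delta(t)\to0$ as $\eps\to0$. After exchanging the phases if necessary, we have $t=1+s$ with $|s|=\delta(t)\ge\omega(\kappa\eps)/2$.

Let $Z=Z_-$ if $s>0$ and $Z=Z_+$ if $s<0$. Define
\[
v:=1+s\varphi,\qquad\varphi:=\min\{\dist(\cdot,\Omega\setminus Z)/\ell,1\},\qquad\ell:=\eps|s|/\gamma .
\]
Since $u_0$ is constant on $Z$, we have $\Phi_\mu(\lambda_{|1-v|})=0$. By \eqref{eq:h}, for small $\eps$,
\[
\RR(v)\le\bar h+\frac s{\|v\|_1}\int_\Omega(h-\bar h)\varphi\di x\le\bar h-\frac\beta2|s| .
\]
The set $\{0<\varphi<1\}$ has measure at most $C\ell$. With $W^*:=\max_{|r-1|\le|s|}W(r)$, which tends to $0$ with $\eps$, we obtain
\[
c_WP_\eps(v)\le C\ell\Big(\frac{\eps s^2}{\ell^2}+\frac{W^*}\eps\Big)+\frac{W(t)}\eps\le\Big(C\gamma+\frac{CW^*}\gamma+\kappa\Big)|s| .
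\]
Fix $\gamma$ and $\kappa\le\beta/8$ so small that $\nu P_\eps(v)\le\beta|s|/4$ for small $\eps$. Then
\[
\min\E_{\mu,\eps}\le\bar h-\beta|s|/4\le\min\E_\mu-\kappa\,\omega(\kappa\eps).\qedhere
\]
\end{proof}

\appendix
\section{Parallel surfaces of almost minimal boundaries}\label{app}

Let $E$ be a $\Lambda$-minimizer with $P(E)>0$, and let $K\subset\overline\Omega$ be the support of $|D\chi_E|$, regarded as a measure on $\R^d$. Then $\Omega\setminus K$ is the disjoint union of two open sets $U_0,U_1$, with $\chi_E=i$ a.e.\ on $U_i$. Put
\[
\zeta:=\dist(\cdot,K),\qquad\rho:=\dist(\cdot,\partial\Omega).
\]
Define $z\colon\Omega\to\R$ by $z=\zeta$ on $U_1$, $z=-\zeta$ on $U_0$ and $z=0$ on $K\cap\Omega$. Every segment in $\Omega$ from $U_0$ to $U_1$ meets $K$, so $z$ is $1$-Lipschitz on each ball contained in $\Omega$.

\begin{theorem}\label{th:parallel}
We have $|K|=0$ and $|\nabla z|=1$ a.e.\ in $\Omega$. There is $C=C(\Omega,\Lambda)$ such that
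\[
\big|\HH(\{z=s\})-P(E)\big|\le C|s|\qquad\text{for a.e. }s\in\R .
\]
\end{theorem}

\begin{proof}
All constants depend only on $\Omega$ and $\Lambda$. Recall that $P(E)\le\Lambda|\Omega|$.

\emph{Step 1: density bounds and Minkowski content.} This step is standard; compare \cite[Lemma 3.8]{LV}. Let $x\in K$, $B_r=B_r(x)$ and $y(r):=|E\cap B_r|>0$. Comparison with $E\setminus B_r$ gives $P(E;B_r)\le y'+\Lambda y$ for a.e.\ $r$. By \eqref{eq:iso}, for a.e.\ small $r$,
\[
\kappa y^{1-1/d}\le P(E\cap B_r)\le2y'+\Lambda y .
\]
Absorbing the last term and integrating yields $y(r)\ge\kappa r^d$. The same bound holds for $\Omega\setminus E$. In a Lipschitz domain, the local isoperimetric inequality
\[
\min\{|E\cap B_r|,|(\Omega\setminus E)\cap B_r|\}\le CrP(E;B_{Cr})
\]
holds for small balls centered in $\overline\Omega$. Consequently there is $r_0>0$ with
\begin{equation}\label{eq:dens}
P(E;B_r(x))\ge\kappa r^{d-1}\qquad\text{for all }x\in K,\ r\le r_0 .
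\end{equation}

By the density theorem \cite[Theorem 2.56]{AFP}, $K$ therefore agrees with $\Omega\cap\partial^*E$ up to an $\HH$-null set. In particular $|K|=0$, so $|\nabla z|=1$ a.e. Moreover, $K$ is compact and countably $\HH$-rectifiable, and $\HH(K\cap B_r(x))\ge\kappa r^{d-1}$ for $x\in K$ and $r\le r_0$. For such sets the Minkowski content equals $\HH(K)$, by \cite[Theorem 2.104]{AFP}. Hence $V(s):=|\Omega\cap\{\zeta\le s\}|$ satisfies
\begin{equation}\label{eq:mink}
\limsup_{s\to0}\frac{V(s)}s\le2P(E),\qquad V(s)\le Cs\quad\text{for all }s>0 .
\end{equation}
The second bound holds because, by \eqref{eq:dens}, a $2s$-separated subset of $K$ has at most $Cs^{1-d}$ points when $s\le r_0$.

\emph{Step 2: the interface near $\partial\Omega$.} We claim that
\begin{equation}\label{eq:bdry}
P(E;\{\rho\le t\})\le Ct\qquad\text{for all }t>0 .
\end{equation}
Cover $\overline\Omega$ by finitely many open sets $O_j$, with vectors $e_j$ such that $B_{\kappa t}(x+te_j)\subset\Omega$ for all $x\in\Omega\cap O_j$ and small $t$. In a boundary chart $e_j$ is the inward vertical direction, and on an interior set $e_j=0$. Let $\varphi_j$ be a subordinate smooth partition of unity, and put
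\[
Y:=\sum_j\varphi_je_j,\qquad\Psi_t:=\mathrm{id}+tY .
\]
Starting from $x\in\Omega$, make the displacements $t\varphi_j(x)e_j$ one after another, ending with the index for which $\varphi_j(x)$ is largest. This shows that $\Psi_t(\Omega)\subset\Omega\cap\{\rho>\kappa t\}$ for small $t$.

For small $t$ the map $\Psi_t$ is a diffeomorphism of $\R^d$, and $F:=\Omega\cap\Psi_t^{-1}(E)$ satisfies
\[
P(F)\le(1+Ct)P(E;\{\rho>\kappa t\}),\qquad|E\triangle F|\le CtP(E).
\]
The first bound is a change of variables. The second follows by strict approximation in $BV$ from the estimate $\|u\circ\Psi_t-u\|_1\le Ct\|\nabla u\|_1$ for smooth $u$, which holds since the paths $\tau\mapsto\Psi_\tau(x)$ stay in $\Omega$. Inserting $F$ into \eqref{eq:Lmin} proves \eqref{eq:bdry} for small $t$, and hence for all $t$.

We deduce that
\begin{equation}\label{eq:corner}
|\Omega\cap\{\zeta\le s,\ \rho\le t\}|\le Cst\qquad\text{for }0<t\le s .
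\end{equation}
For $s\ge r_0$ this follows from $|\Omega\cap\{\rho\le t\}|\le Ct$. For $s<r_0$, take a maximal $2s$-separated subset $\{x_j\}$ of $K\cap\{\rho\le2s\}$. The balls $B_s(x_j)$ are disjoint and lie in $\{\rho\le3s\}$. By \eqref{eq:dens} and \eqref{eq:bdry}, there are at most $Cs^{2-d}$ of them. The balls $\overline B_{3s}(x_j)$ cover the set in \eqref{eq:corner}, and each meets $\{\rho\le t\}$ in a set of measure at most $Cs^{d-1}t$.

\emph{Step 3: the Laplacian of $\zeta$.} We show that, in the sense of distributions,
\begin{equation}\label{eq:lap}
\Delta\zeta\le f:=\Lambda+\frac d\zeta\,\chi_{\{\rho\le\zeta\}}\qquad\text{in }\Omega\setminus K .
\end{equation}
Away from $K$, the function $\zeta$ is locally semiconcave with $D^2\zeta\le\zeta^{-1}I$. So $\Delta\zeta$ is a measure with nonpositive singular part. By Alexandrov's theorem \cite[Section 6.4]{EG}, $\zeta$ has a second-order Taylor expansion at a.e.\ point, and the trace of its Hessian is the density of $\Delta\zeta$. Let $x_0$ be such a point with $\zeta(x_0)<\rho(x_0)$, and let $e$ and $Q$ be the gradient and the Hessian at $x_0$. It suffices to prove $\tr Q\le\Lambda$. By symmetry we assume $x_0\in U_0$.

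The point $y_0:=x_0-\zeta(x_0)e$ lies in $K\cap\Omega$. Since $\zeta$ is affine on the segment $[y_0,x_0]$, we have $Qe\cdot e=0$. If $\xi$ is small and $y_0+\xi\in U_1$, the segment from $x_0+\xi$ to $y_0+\xi$ lies in $\Omega$ and meets $K$. Thus $\zeta(x_0+\xi)\le\zeta(x_0)$, that is,
\[
e\cdot\xi+\tfrac12Q\xi\cdot\xi\le o(|\xi|^2).
\]
Suppose that $\tr Q>\Lambda$. For small $\gamma>0$ put
\[
\psi(y_0+\xi):=e\cdot\xi+\tfrac12Q\xi\cdot\xi-\gamma|\xi|^2,\qquad N:=\nabla\psi/|\nabla\psi| .
\]
Then $\dive N(y_0)=\tr Q-2\gamma(d-1)>\Lambda$. Choose a ball $B\Subset\Omega$ centered at $y_0$ on which $N$ is smooth and $\dive N>\Lambda$, and such that $\psi(y)\le-\frac\gamma2|y-y_0|^2$ on $U_1\cap B$.

For small $\tau>0$, the set $S:=U_1\cap B\cap\{\psi>-\tau\}$ is compactly contained in $B$. It has positive measure because $y_0\in K$. Its outer normal on $\{\psi=-\tau\}$ is $-N$. For a.e.\ small $\tau$, the Gauss--Green formula gives
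\begin{align*}
\Lambda|S|<\int_S\dive N\di x&\le P(E;B\cap\{\psi>-\tau\})-\HH(U_1\cap B\cap\{\psi=-\tau\})\\
&=P(E)-P(E\setminus S).
\end{align*}
This contradicts \eqref{eq:Lmin} and proves \eqref{eq:lap}.

Splitting into dyadic ranges of $\zeta$ and using \eqref{eq:mink} and \eqref{eq:corner}, we obtain
\begin{equation}\label{eq:intf}
\int_{\Omega\cap\{0<\zeta\le s\}}f\di x\le\Lambda V(s)+C\sum_{k\ge0}\frac{(2^{-k}s)^2}{2^{-k-1}s}\le Cs .
\end{equation}

\emph{Step 4: conclusion.} Let $A_i(s):=\HH(U_i\cap\{\zeta=s\})$ for $i=0,1$. Take $\varphi\in C_c^\infty((0,2s))$ with $0\le\varphi\le1$, and let $\eta_t:=\min\{(\rho/t-1)_+,1\}$ for $t\le s$. The restriction of $\varphi(\zeta)\eta_t$ to $U_i$ is nonnegative, Lipschitz and compactly supported in $U_i$. Testing \eqref{eq:lap} with it and using \eqref{eq:intf} and \eqref{eq:corner}, we find
\[
-\int_{U_i}\varphi'(\zeta)\eta_t\di x\le Cs+\frac1t\,|\Omega\cap\{\zeta\le2s,\ \rho\le2t\}|\le Cs .
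\]
Letting $t\to0$, the coarea formula gives $-\int\varphi'A_i\le Cs$. Now let $\varphi$ approximate $\chi_{(s',s)}$. This yields
\[
A_i(s)\le A_i(s')+Cs\qquad\text{for Lebesgue points }0<s'<s\text{ of }A_i .
\]
Sum over $i$, average over $s'\in(0,\tau)$, and let $\tau\to0$. By \eqref{eq:mink},
\[
A_0(s)+A_1(s)\le2P(E)+Cs\qquad\text{for a.e. }s>0 .
\]
On the other hand, testing \eqref{eq:Lmin} with $\{z>s\}$ and with $\{z>-s\}$ gives
\[
A_i(s)\ge P(E)-\Lambda V(s)\ge P(E)-Cs\qquad\text{for a.e. }s>0\text{ and }i=0,1 .
\]
The last two estimates together prove the theorem.
\end{proof}

\end{document}
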